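\documentclass[12pt]{article}
\usepackage{amsmath,latexsym}
\usepackage[square,numbers]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\A{\mathbf A}
\def\B{\mathbf B}
\def\D{\mathbf D}
\def\E{\mathbf E}
\def\M{\mathbf M}
\def\W{\mathbf W}
\def\X{\mathbf X}
\def\Y{\mathbf Y}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\iid}{\stackrel{iid}{\sim}}

\begin{document}

\title{\Large \bf A Short Proof of Power Convergence \\
for Tests on Learnt 1-Dimensional Submanifolds \\
of Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a random dot product graph (RDPG), each vertex has a latent position in Euclidean space, and two vertices are joined with probability equal to the inner product of their positions. Suppose that the positions lie on an unknown curve. Trosset, Gao, Tang, and Priebe proposed learning the curve by Isomap, then testing hypotheses about Fr\'{e}chet means on it. Their main theorem asserts that, as auxiliary vertices accumulate, these tests attain the power of the corresponding tests on the true curve. We give a short proof. Shortest paths are compared directly with polygons inscribed in the curve, and the embedding is compared directly with the true arc length coordinates. No tubular neighborhoods, curvature bounds, or stationary equations are needed. The argument treats the $1$- and $2$-sample problems together, applies to every Lipschitz arc, and permits an explicit neighborhood size. We also state a continuity condition at the critical value that the original proof uses tacitly, and show by example that the conclusion can fail without it.
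\end{abstract}

\tableofcontents

\section{Introduction}
\label{intro}

Inference about a network can benefit from structure in the model that generated it. For random dot product graphs \cite{young,survey}, that structure is the geometry of the latent positions. Athreya and collaborators \cite{LSM} considered positions that lie on a curve. Trosset, Gao, Tang, and Priebe \cite{TGTP} took the curve to be unknown, learned it by applying Isomap \cite{isomap} to estimated positions, and used the result to test hypotheses about small communities of vertices. Their main result \cite[Theorem~5]{TGTP} is that, in the limit, not knowing the curve costs no power. Our purpose is to prove this result more simply.

The difficulty is that the estimated positions lie off the curve, so that a path through them may cut corners. The proof in \cite{TGTP}, which builds on \cite{bernstein}, encloses the curve in a tube whose width is limited by its radius of curvature and branch separation. It then relies on the convergence of geodesic distance in the tube to arc length. For the embedding step, it solves the stationary equations of the raw stress criterion, with the aid of a differentiability theorem of de Leeuw \cite{deleeuw}. Recently, Trosset and Priebe \cite{TP26} extended the theory to higher dimensions and to general decision problems. They apply the bounds of \cite{bernstein} to two nested tubes, and treat the embedding by the theory of point-to-set maps \cite{CMDS}.

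For a curve, two observations suffice. First, a path with short edges cannot get from one point of an arc to another without passing near each intermediate point, in order. It is therefore almost as long as any fixed inscribed polygon, and arc length is by definition the supremum of the lengths of such polygons. Second, the true arc length coordinates have stress tending to zero, so a minimizer of stress does too. We also include a brief proof that the estimated positions are uniformly consistent, a fact that both \cite{TGTP} and \cite{TP26} import.

The ingredients have precedents. Our upper bound on shortest paths is the usual one \cite{bernstein,arias,TGTP}. Our lower bound is a discrete form of the textbook proof that length is lower semicontinuous \cite[Section~2.3]{BBI}; see \cite{KMT} for curvature-free results on the stability and convergence of path metrics in more general spaces. Stability of stress minimizers for a fixed number of points is established in \cite[Section~3]{CMDS}; we need only the easy case of zero limiting stress. Our consistency proof adapts ideas from \cite{lyzinski} and \cite{tu}.

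One point in the statement requires care. The proof in \cite{TGTP} passes from convergence of the test statistics to convergence of their quantiles and rejection probabilities. This step presumes that the limiting statistic does not fall on a limiting critical value. We state that condition, show that it cannot be omitted, and give a sharp bound on the difference in power that holds without it.

Section~\ref{rdpg} introduces the model and estimates the latent positions. Section~\ref{tests} defines the tests, and Section~\ref{isomap} analyzes Isomap. The main theorem is stated and proved in Section~\ref{power}. Section~\ref{discuss} comments on its scope.

\section{Random Dot Product Graphs}
\label{rdpg}

We write $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{defn}[RDPG]
Let $\X$ be the $n\times k$ matrix with rows $p_1^\top,\ldots,p_n^\top$. We write $\A\sim\mbox{\rm RDPG}(\X)$ if $\A$ is symmetric with zero diagonal and, given $\X$, the $A_{ij}$ with $i<j$ are independent Bernoulli variables with means $p_i^\top p_j$.
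\end{defn}

\begin{defn}[adjacency spectral embedding]
Let $v_1,\ldots,v_k$ be orthonormal eigenvectors for the $k$ largest eigenvalues $\theta_1,\ldots,\theta_k$ of $\A$, and let $\hat{\X}$ have columns $\max(\theta_j,0)^{1/2}v_j$. Set $\Y=\hat{\X}\W$, where the orthogonal matrix $\W$ minimizes $\|\hat{\X}\W-\X\|_F$. The rows $\hat{x}_1^\top,\ldots,\hat{x}_n^\top$ of $\Y$ are the estimated latent positions.
\end{defn}

As in \cite{TGTP}, we treat $k$ and $\W$ as known. The $2$-sample test on the learnt curve does not depend on $\W$.

Throughout, $\psi:[0,1]\rightarrow\Re^k$ is injective and Lipschitz, which includes the smooth arcs of \cite{TGTP}. We assume that $x^\top y\in[0,1]$ for all $x,y\in\cH=\psi([0,1])$, and that $\cH$ spans $\Re^k$. The latter is the rank condition of \cite[Theorem~1]{TGTP}. There are $n=s+m$ vertices. The first $s$ have positions $p_1,\ldots,p_s\in\cH$. Independently of these, the $m$ {\em auxiliary}\/ vertices have positions $p_{s+j}=\psi(\tau_j)$, where $\tau_1,\tau_2,\ldots\iid\mu$ and the density $\mu$ is at least $\mu_{\min}>0$ on $[0,1]$.

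All limits are taken as $m\rightarrow\infty$ with $s$ fixed. The sequence of positions is drawn once, and $\A\sim\mbox{RDPG}(\X)$ is drawn for each $m$. We write $a_n=O(b_n)$ if there is a nonrandom $C$ such that, almost surely, $|a_n|\leq Cb_n$ for all large $n$.

Bounds of the following type are well known \cite{lyzinski,cape}. The row decomposition in our proof is modeled on \cite{lyzinski}, and inequality (\ref{eq:procrustes}) is a version of \cite[Lemma~5.4]{tu}. Besides Hoeffding's inequality, we use three standard facts about matrices.
\begin{enumerate}
\item[(a)] An optimal rotation makes $\Y^\top\X$ symmetric and positive semidefinite, as the singular value decomposition shows.
\item[(b)] Among positive semidefinite matrices of rank at most $k$, the matrix $\hat{\X}\hat{\X}^\top=\Y\Y^\top$ is nearest to $\A$ in Frobenius norm \cite{mardia}.
\item[(c)] If the entries on and above the diagonal of a symmetric $n\times n$ matrix are independent, centered, and bounded by $1$, then its spectral norm is at most $C\sqrt{n}$ with probability at least $1-4e^{-n}$, where $C$ is an absolute constant \cite[Corollary~4.4.8]{vershynin}.
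\end{enumerate}

\begin{theorem}
\label{thm:ase}
$\max_{i\leq n}\|\hat{x}_i-p_i\|=O\bigl(\sqrt{(\log n)/n}\bigr)$.
\end{theorem}

\subparagraph{Proof}
By the strong law, $\X^\top\X/n$ converges to $\int\psi\psi^\top\mu$, which is positive definite because $\cH$ spans $\Re^k$. Hence, for some constant $c>0$, the eigenvalues of $\X^\top\X$ eventually exceed $cn$. Let $\E=\A-\X\X^\top$, and note that the diagonal entries of $\E$ and the norms of the rows of $\X$ are bounded by $1$. Given $\X$, Hoeffding's inequality shows that an entry of $\E\X$ exceeds $1+\sqrt{2n\log n}$ in absolute value with probability at most $2n^{-4}$. By (c) and the Borel--Cantelli lemma, $\|\E\|=O(\sqrt{n})$ and the largest row norm of $\E\X$ is $O(\sqrt{n\log n})$.

Let $\B=\Y\Y^\top-\X\X^\top$, which has rank at most $2k$. By (b), $\|\E-\B\|_F\leq\|\E\|_F$, so
\[
\|\B\|_F^2\leq 2\,\mbox{tr}(\E\B)\leq 2\sqrt{2k}\,\|\E\|\,\|\B\|_F
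\]
and $\|\B\|_F=O(\sqrt{n})$. Now let $\D=\Y-\X$ and $\M=\Y+\X$, so that $2\B=\D\M^\top+\M\D^\top$. By (a), $\M^\top\D=\Y^\top\Y-\X^\top\X$ is symmetric and $\M^\top\M-\X^\top\X$ is positive semidefinite. Therefore
\begin{equation}
2\|\B\|_F^2=\|\D\M^\top\|_F^2+\|\M^\top\D\|_F^2\geq cn\|\D\|_F^2+\|\M^\top\D\|_F^2,
\label{eq:procrustes}
\end{equation}
which gives $\|\D\|=O(1)$ and $\|\M^\top\D\|=O(\sqrt{n})$.

Finally, the eigenvector equation $\A\Y=\Y\Y^\top\Y$ can be written as
\begin{equation}
\D\,(\Y^\top\Y)=\E\X+\left[\A\D-\X\M^\top\D\right].
\label{eq:rows}
\end{equation}
The rows of $\A$ have norm at most $\sqrt{n}$, so the largest row norm of the bracket is $O(\sqrt{n})$. The eigenvalues of $\Y^\top\Y=\X^\top\X+\M^\top\D$ eventually exceed $cn/2$. Multiplying (\ref{eq:rows}) by $(\Y^\top\Y)^{-1}$ completes the proof.
\hfill $\Box$

\bigskip

The following running example is not needed for any of our proofs. It will show that the main theorem is sharp.

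\subparagraph{Example 1}
Let $k=s=1$, let $\psi(\tau)=\tau$, and let $\mu$ be uniform. If $p_1=0$, then vertex $1$ is isolated and $\hat{x}_1=0$ exactly. If $p_1=1$, then the first entry of $\E\X$ is $-1+\sum_{j\geq2}(A_{1j}-p_j)p_j$. The summands are independent and identically distributed, with mean $0$ and variance $1/20$. By the central limit theorem, this entry exceeds any given multiple of $\sqrt{n}$ with positive limiting probability. As the bracket in (\ref{eq:rows}) is $O(\sqrt{n})$, we obtain
\[
\beta=\liminf_{m\rightarrow\infty}P\left(\hat{x}_1>1\mid p_1=1\right)>0.
\]
\hfill $\Box$

\section{One- and Two-Sample Tests}
\label{tests}

Let $\gamma:[0,L]\rightarrow\cH$ be the parametrization by arc length, and write $p_i=\gamma(t_i)$. The Fr\'{e}chet mean of a distribution on $\cH$ is the point that minimizes expected squared arc length distance. In the coordinate $t$, it is the ordinary mean. The two problems studied in \cite{TGTP} are the following.
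\begin{enumerate}

\item ($1$-sample) Here $p_1,\ldots,p_s\iid h^*$, and the null hypothesis is that $h^*$ has a specified Fr\'{e}chet mean $p_0=\gamma(t_0)$. We adjoin $\hat{x}_0=p_0$ to the estimated positions, and set
\[
I=\{0,\ldots,s\},\qquad \Phi(z)=\Bigl|\frac{1}{s}\sum_{i=1}^s z_i-z_0\Bigr|.
\]

\item ($2$-sample) Here $s=s_1+s_2$, and $p_1,\ldots,p_{s_1}\iid h_1^*$ and $p_{s_1+1},\ldots,p_s\iid h_2^*$ are independent samples. The null hypothesis is that $h_1^*$ and $h_2^*$ have the same Fr\'{e}chet mean. We set
\[
I=\{1,\ldots,s\},\qquad \Phi(z)=\Bigl|\frac{1}{s_1}\sum_{i=1}^{s_1} z_i-\frac{1}{s_2}\sum_{i=s_1+1}^{s} z_i\Bigr|.
\]

\end{enumerate}
If the positions were observed, one would reject for large values of $T=\Phi(t)$. All that we use about $\Phi$ is that it is a continuous function of $(z_i)_{i\in I}$, unchanged by translation and reflection. Accordingly, we no longer distinguish the two problems.

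\subsection{Testing on the True Submanifold}

If $\cH$ is known, then let $\hat{t}_i$ minimize $\|\gamma(t)-\hat{x}_i\|_*$ over $t\in[0,L]$, and set
\[
T_1=\Phi(\hat{t}\,).
\]
Here $\|\cdot\|_*$ is any fixed norm on $\Re^k$. In \cite{TGTP} it is given by a positive definite matrix.

\subsection{Testing on a Learnt Submanifold}

If $\cH$ is unknown, then join $\hat{x}_i$ and $\hat{x}_j$ by an edge of length $\|\hat{x}_i-\hat{x}_j\|$ whenever this length is at most $\lambda=\lambda_m$. Let $\delta_{ij}$ denote shortest path distance in this {\em neighborhood graph}.

The distances are embedded in $\Re$ as in \cite[Theorem~4]{TGTP}. Fix a set $S$ of $\ell\geq2$ indices, the {\em standards}. Let $(\hat{z}_i)_{i\in S}$ be a global minimizer of the raw stress criterion
\[
\sigma(z)=\frac{1}{2}\sum_{i,j\in S}\left(|z_i-z_j|-\delta_{ij}\right)^2,
\]
centered so that $\sum_{i\in S}\hat{z}_i=0$. For $a\in I\setminus S$, let
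\begin{equation}
\hat{z}_a=\frac{1}{\ell(\ell-1)}\sum_{i,j\in S,\ i<j}
\frac{\delta_{ja}^2-\hat{z}_j^2-\delta_{ia}^2+\hat{z}_i^2}{\hat{z}_i-\hat{z}_j}.
\label{eq:out}
\end{equation}
The test statistic is
\[
\hat{T}_1=\Phi(\hat{z}).
\]
We set $\hat{T}_1=0$ if the graph is disconnected or a denominator vanishes. Any measurable choice among minimizers is allowed.

We assume that either the standards almost surely have distinct latent positions, or $I\subset S$. The first alternative covers \cite[Theorem~4]{TGTP}, where the standards are drawn from a density. Under the second, (\ref{eq:out}) is not used.

\section{Convergence Analysis of Isomap}
\label{isomap}

\subsection{Manifold Structure}

We require three properties of $\gamma$. It is $1$-Lipschitz. Its inverse is uniformly continuous, because $\gamma$ is a continuous bijection between compact sets. Finally, by the definition of arc length,
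\begin{equation}
t'-t=\sup_u\Lambda(u),\qquad\mbox{where}\quad
\Lambda(u)=\sum_{r=1}^N\|\gamma(u_r)-\gamma(u_{r-1})\|
\label{eq:length}
\end{equation}
and $u$ ranges over the partitions $t=u_0\leq\cdots\leq u_N=t'$. Thus $\Lambda(u)$ is the length of an inscribed polygon with $N$ sides. Moving each corner by at most $\eta$ changes this length by at most $2N\eta$.

\subsection{Probability Structure}

The next lemma combines Theorem~\ref{thm:ase} with the usual covering argument \cite{bernstein}.

\begin{lemma}
\label{lm:cover}
There is a constant $C$ such that, with $\epsilon=C\sqrt{(\log n)/n}$, almost surely
\begin{equation}
\max_i\|\hat{x}_i-\gamma(t_i)\|\leq\epsilon
\qquad\mbox{and}\qquad
\max_{p\in\cH}\,\min_i\|\hat{x}_i-p\|\leq\epsilon
\label{eq:cover}
\end{equation}
for all large $m$.
\end{lemma}

\subparagraph{Proof}
Divide $[0,1]$ into $K=\lceil\sqrt{n}\,\rceil$ equal cells. The probability that some cell contains none of $\tau_1,\ldots,\tau_m$ is at most $K\exp(-m\mu_{\min}/K)$, which is summable in $m$. Because $\psi$ is Lipschitz, $\max_{p\in\cH}\min_i\|p_i-p\|=O(n^{-1/2})$. Now apply Theorem~\ref{thm:ase}.
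\hfill $\Box$

\bigskip

The rest of this section is deterministic.

\subsection{Convergence of Shortest Path Distances}

\begin{theorem}
\label{thm:paths}
Suppose that (\ref{eq:cover}) holds for all large $m$, that $\lambda\rightarrow0$, and that $\epsilon/\lambda\rightarrow0$. Then the neighborhood graph is eventually connected, and $\delta_{ab}\rightarrow|t_a-t_b|$ for each fixed $a$ and $b$.
\end{theorem}

\subparagraph{Proof}
Assume that $t_a\leq t_b$.

For the upper bound, we turn a polygon into a path. Partition $[t_a,t_b]$ into $N=\lceil 2L/\lambda\rceil$ equal parts. Replace each corner $\gamma(u_r)$ with an estimated position within $\epsilon$ of it, using $\hat{x}_a$ and $\hat{x}_b$ at the ends. Consecutive replacements are at most $\lambda/2+2\epsilon$ apart, so they are equal or adjacent once $\epsilon\leq\lambda/4$. This applies to all pairs of vertices at once, so the graph is connected. Moreover,
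\[
\delta_{ab}\leq t_b-t_a+2N\epsilon,\qquad\mbox{and}\qquad N\epsilon\rightarrow0.
\]

For the lower bound, we turn a path into a polygon. Fix a partition $u$ of $[t_a,t_b]$ into $N$ parts, this time independently of $m$. Adjacent vertices $i$ and $j$ satisfy $\|\gamma(t_i)-\gamma(t_j)\|\leq\lambda+2\epsilon$. By uniform continuity of $\gamma^{-1}$, the largest value $\omega$ of $|t_i-t_j|$ over all edges tends to $0$.

Follow a shortest path from $a$ to $b$, and let $i(r)$ be the first vertex on it with $t_{i(r)}\geq u_r$. The vertices $i(0),\ldots,i(N)$ occur in this order, possibly with repetitions. Either $i(r)=a$ or its predecessor has coordinate less than $u_r$; in both cases, $u_r\leq t_{i(r)}\leq u_r+\omega$. Hence $\hat{x}_{i(r)}$ is within $\omega+\epsilon$ of the corner $\gamma(u_r)$, and the triangle inequality gives
\[
\delta_{ab}\geq\sum_{r=1}^N\|\hat{x}_{i(r)}-\hat{x}_{i(r-1)}\|\geq\Lambda(u)-2N(\omega+\epsilon).
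\]
Thus $\liminf\delta_{ab}\geq\Lambda(u)$ for every $u$, and (\ref{eq:length}) yields $\liminf\delta_{ab}\geq t_b-t_a$.
\hfill $\Box$

\subsection{Convergence of the Embedding}

\begin{theorem}
\label{thm:embed}
Suppose that $\delta_{ij}\rightarrow|t_i-t_j|$ for all $i,j\in I\cup S$, and that either the $t_i$ with $i\in S$ are distinct or $I\subset S$. Then $\Phi(\hat{z})\rightarrow\Phi(t)$.
\end{theorem}

\subparagraph{Proof}
Translate $t$ so that $\sum_{i\in S}t_i=0$. Because $\hat{z}$ is a minimizer,
\[
0\leq\sigma(\hat{z})\leq\sigma(t)\rightarrow0,
\]
so $|\hat{z}_i-\hat{z}_j|\rightarrow|t_i-t_j|$ for $i,j\in S$. The centered configurations $(\hat{z}_i)_{i\in S}$ are therefore bounded. Each of their limit points is a centered configuration on the line with the same interpoint distances as $(t_i)_{i\in S}$, hence equals $\pm(t_i)_{i\in S}$.

Reflecting the standards also reflects (\ref{eq:out}), and leaves $\Phi(\hat{z})$ unchanged. By choosing a sign for each $m$, we may thus assume that $\hat{z}_i\rightarrow t_i$ for $i\in S$. If $a\in I\setminus S$, then each of the $\ell(\ell-1)/2$ summands in (\ref{eq:out}) converges to
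\[
\frac{(t_j-t_a)^2-t_j^2-(t_i-t_a)^2+t_i^2}{t_i-t_j}=2t_a.
\]
So $\hat{z}_a\rightarrow t_a$ for every $a\in I$, and the result follows from the continuity of $\Phi$.
\hfill $\Box$

\section{Power Comparison}
\label{power}

Fix $\alpha\in(0,1)$. Let $P_0$ denote the model under the null distribution $h^*$, or pair $(h_1^*,h_2^*)$, that is used to calibrate the tests. Each test takes as its critical value a $1-\alpha$ quantile of its statistic under $P_0$. It rejects above that value and accepts below it. At equality it may reject, as in \cite{TGTP}, or accept, or randomize.

Let $P$ denote the model under an arbitrary $h^*$ or $(h_1^*,h_2^*)$. Let $\pi_1(m)$ and $\hat{\pi}_1(m)$ be the probabilities under $P$ that the tests based on $T_1$ and $\hat{T}_1$ reject. Finally, let
\[
[q_-,q_+]=\left\{q: P_0(T<q)\leq1-\alpha\leq P_0(T\leq q)\right\}
\]
be the set of $1-\alpha$ quantiles of $T$ under $P_0$. Typically it is a single point.

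\begin{theorem}
\label{thm:main}
Consider either problem of Section~\ref{tests}. Suppose that $\lambda\rightarrow0$ and $\lambda\sqrt{n/\log n}\rightarrow\infty$; for example, let $\lambda=n^{-1/4}$. Then $T_1\rightarrow T$ and $\hat{T}_1\rightarrow T$ almost surely, and every limit point of $\pi_1(m)$ or of $\hat{\pi}_1(m)$ lies between $P(T>q_+)$ and $P(T\geq q_-)$. In particular,
\[
\lim_{m\rightarrow\infty}\hat{\pi}_1(m)=\lim_{m\rightarrow\infty}\pi_1(m)
\]
whenever
\begin{equation}
P\left(q_-\leq T\leq q_+\right)=0.
\label{eq:tie}
\end{equation}
\end{theorem}

\subparagraph{Proof}
By Lemma~\ref{lm:cover}, the hypotheses of Theorem~\ref{thm:paths} hold almost surely. Theorem~\ref{thm:embed} then gives $\hat{T}_1\rightarrow T$. For $i\in I$, the point $\gamma(\hat{t}_i)$ is at least as close to $\hat{x}_i$ as is $\gamma(t_i)$, so
\[
\|\gamma(\hat{t}_i)-\gamma(t_i)\|_*\leq2\,\|\hat{x}_i-\gamma(t_i)\|_*\rightarrow0.
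\]
Hence $\hat{t}_i\rightarrow t_i$ and $T_1\rightarrow T$. These conclusions hold under both $P_0$ and $P$.

Let $U_m$ denote either statistic, let $\pi(m)$ denote the power of its test, and fix $\eta>0$. By the portmanteau theorem,
\begin{eqnarray*}
\limsup P_0(U_m\leq q_--\eta) & \leq & P_0(T\leq q_--\eta)\;<\;1-\alpha,\\
\liminf P_0(U_m<q_++\eta) & \geq & P_0(T<q_++\eta)\;>\;1-\alpha.
\end{eqnarray*}
The critical value therefore lies in $[q_--\eta,q_++\eta]$ for large $m$, and then
\[
P(U_m>q_++\eta)\leq\pi(m)\leq P(U_m\geq q_--\eta).
\]
By the portmanteau theorem again, the limit points of $\pi(m)$ lie between $P(T>q_++\eta)$ and $P(T\geq q_--\eta)$. Let $\eta\downarrow0$.
\hfill $\Box$

\bigskip

Condition (\ref{eq:tie}) is the continuity condition left implicit in \cite{TGTP}, and it is mild. If each null distribution has connected support, then so does $T$ under $P_0$, and $q_-=q_+$. In that case (\ref{eq:tie}) holds whenever $h^*$, or one of $h_1^*$ and $h_2^*$, has no atoms. If instead all of the distributions are point masses, as in the simulations of \cite{TGTP}, then $q_-=q_+=0$ and (\ref{eq:tie}) holds at every alternative. At $P=P_0$, two tests of exact size $\alpha$ have equal power in any case. Nevertheless, the condition cannot be deleted.

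\subparagraph{Example 1 (continued)}
Let $p_0=1/2$. Under $P_0$, let $p_1$ equal $0$ or $1$ with equal probability. Under $P$, let $p_1=0$. Take $\alpha<\beta/2$, and take {\em any}\/ neighborhood sizes for which the graph is connected with probability tending to one. In a connected neighborhood graph on the line, $\delta_{ij}=|\hat{x}_i-\hat{x}_j|$, and the embedding reproduces these distances exactly. Hence
\[
T_1=\min\left\{|\hat{x}_1-1/2|,\,1/2\right\}
\qquad\mbox{and}\qquad
\hat{T}_1=|\hat{x}_1-1/2|,
\]
the latter with probability tending to one.

Because $P_0(T_1=1/2)\geq1/2>\alpha$, the critical value of $T_1$ is $1/2$. Because $\liminf P_0(\hat{T}_1>1/2)\geq\beta/2>\alpha$, the critical value of $\hat{T}_1$ eventually exceeds $1/2$. Under $P$ we have $\hat{x}_1=0$. If the tests reject at equality, then $\pi_1(m)=1$ and $\hat{\pi}_1(m)\rightarrow0$, so both bounds in Theorem~\ref{thm:main} are attained. If they are randomized to have exact size $\alpha$, then $\pi_1(m)\geq\alpha$ and still $\hat{\pi}_1(m)\rightarrow0$.
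\hfill $\Box$

\section{Discussion}
\label{discuss}

The proof is short because the theorem concerns finitely many distances and asks for no rate. The lower bound in Theorem~\ref{thm:paths} can therefore fix a polygon before letting $m$ increase. Estimation error is incurred only at its corners, however many edges the path may have, and the curvature of $\cH$ never enters.

Nothing in the conclusion is sacrificed. The argument in \cite{TGTP} produces suitable sequences of sample sizes and neighborhood sizes for a smooth curve. Theorem~\ref{thm:main} holds along the full sequence of sample sizes, for curves that may have corners, and with a neighborhood size that depends on neither $\psi$ nor $\mu$.

Like \cite[Theorem~5]{TGTP}, our result keeps the number of standards fixed and assumes that stress is minimized globally. Our argument also uses the linear order of an arc. For submanifolds of higher dimension, and for embeddings that minimize stress over all vertices, see \cite{TP26}.

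\end{document}
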